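# Networked Policy Gradient Play Finds Nash Equilibria beyond Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study commons games, in which agents share a reward that depends on a dynamic state and receive private benefits from their own actions. The lake game is the standard example. These games have a potential in open-loop strategies, but they are generally not Markov potential games, and we show that their stationary equilibria are PPAD-hard to compute. Networked policies, which depend on other agents' parameters, remove this obstacle. They restore an exact potential under every transition kernel precisely when the rewards have open-loop potential form. For commons games we construct an explicit networked policy class in which every agent follows the stochastic gradient of its own value. Under a gradient domination condition, the last iterate approaches the global maximum of the potential from every initialization, and the resulting play is an approximate Nash equilibrium of the original game with observed actions. The number of episodes is polynomial. We verify the condition for all finite commons games with an exploratory initial distribution, and for a stochastic lake game with continuous states and actions. We also obtain global linear convergence in linear quadratic games.

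**Keywords:** Game theory, reinforcement learning, distributed algorithms, potential games

## 1. Introduction

Farms that pollute a lake, firms that draw on a shared stock, and robots that pay for their own effort in a team task all face the same kind of problem. Everyone cares about a common state, and each agent alone bears the cost or benefit of its action. We call these Markov games commons games. When strategies do not react to the other agents, such a game has a potential, and solving one control problem gives an equilibrium (Dechert and O'Donnell (2006)). Reinforcement learning agents use feedback, however. A deviation then changes the state, the state changes the others' actions, and the potential is lost. Aydın and Eksin (2023) proposed gradient play with policies that depend on parameters received over a network. They established convergence to stationary points assuming that a potential exists, and tested the method on the lake game. The lake game is not a Markov potential game (Proposition 2), so it remained open whether selfish gradient play can be guaranteed to solve it.

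We show that networked policies can create the potential that this analysis assumes. With independent stationary policies, equilibria of commons games are PPAD-hard (Proposition 3). With networked policies, each agent can keep the distribution of its actions fixed when others change their parameters. This restores a potential for a class of rewards that we characterize exactly (Theorem 6). For commons games we give a smooth implementation, in which agents announce quotas and a feedback plan runs as often as the quotas allow. Its potential has an explicit ascent direction at every point that is not nearly optimal (Lemma 9). Our main result is that selfish stochastic gradient play reaches a nearly optimal potential, and hence an approximate Nash equilibrium, in polynomially many episodes (Theorem 10 and Corollary 12). Agents do not know the dynamics and never exchange rewards.

Guarantees for independent policy gradient play assume a Markov potential game (Leonardos et al. (2021); Zhang et al. (2021); Ding et al. (2022)), or incur an error that grows with the distance to one (Guo et al. (2023)). The theory of open-loop potential games assumes a known model (González-Sánchez and Hernández-Lerma (2013)). The gap between the two classes was noted by Macua et al. (2018), and examined further by Guo and Zhang (2023) and Hosseinirad et al. (2023). Policies that read other policies go back to program equilibrium (Tennenholtz (2004)), and parametric versions and learned commitments are studied by Todorov et al. (2026) and Zhu et al. (2025). Our construction draws on the quotas of Jackson and Sonnenschein (2007) and on the smoothed demand game of Nash (1953). The last step of our analysis is the standard one for gradient domination and hidden convexity (Agarwal et al. (2021); Fatkhullin et al. (2023)). To our knowledge, no earlier result gives global convergence of selfish policy gradient play on the class of commons games.

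## 2. Open-Loop Potential Games

Agents $i\in\{1,\dots,N\}$, $N\ge2$, play a Markov game with standard Borel state and action spaces $\mathcal S$ and $\mathcal A_i$, where $|\mathcal A_i|\ge 2$. The game has transition kernel $P$, initial distribution $\rho$, discount factor $\gamma\in(0,1)$, and bounded measurable rewards $r_i(s,a)$.

A *joint policy* $\sigma$ selects the joint action from the past states and a shared random seed, which supplies a fresh signal at each stage. Every nonanticipative way of playing has the same trajectory law as some joint policy. We use normalized values,

$$J_i(\sigma)=\langle d^\sigma,r_i\rangle,\qquad d^\sigma(\cdot)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\sigma\big((s_t,a_t)\in\cdot\,\big).$$

**Definition 1 (Open-Loop Potential and Commons Games)** *The rewards have open-loop potential form if, for bounded measurable $f$ and $h_i$,*

$$r_i(s,a)=f(s,a)+h_i(a_{-i})\quad\text{for all } i. \tag{1}$$

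*We then write $\Phi(\sigma)=\langle d^\sigma,f\rangle$ and $\Phi^*=\sup_\sigma\Phi(\sigma)$. The game is a commons game if $r_i(s,a)=r(s,a)+c_i(a_i)$. In that case (1) holds with $f=r+\sum_jc_j$.*

The two classes coincide for $N=2$, by taking $r=f+h_1+h_2$, $c_1=-h_2$ and $c_2=-h_1$.

The lake game is the commons game with $a_i\in[0,1]$ and

$$s_{t+1}=bs_t+\frac{s_t^2}{1+s_t^2}+\sum_ia_{i,t}+z_t,\qquad r_i=\log(1+\chi a_i)-s^2, \tag{2}$$

where $b\in(0,1)$, $\chi>0$, and the noise $z_t\in[0,1]$ is i.i.d. The interval $\mathcal S=[0,(N+2)/(1-b)]$ is invariant, so the rewards are bounded without clipping. Aydın and Eksin (2023) take $z_t=0$.

**Proposition 2** *Suppose that $0$ lies in the supports of $\rho$ and $z_t$. Then the lake game has no exact potential over independent stationary policies.*

**Proof** If a potential exists, the mixed difference of $J_1-J_2$ in the policies of agents 1 and 2 vanishes (Monderer and Shapley (1996)). Let agent 1 play the constant $0$ or the constant $1$. Let agent 2 play the constant $0$ or $\mathbf 1\{s>1/2\}$, and let all others play $0$.

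Up to sign, the mixed difference is $\log(1+\chi)$ times the change in the discounted frequency of $\{s>1/2\}$ that agent 1 causes when agent 2 uses the threshold. Couple the two trajectories by the same initial state and noise. The dynamics are monotone, so the trajectory with $a_1=1$ is never below the other. With positive probability it alone exceeds $1/2$ at time 1. The mixed difference is therefore nonzero. ■

The loss of the potential has a computational consequence, proved in Section 7.

**Proposition 3** *Computing independent stationary policies that form an $\varepsilon$-Nash equilibrium of a commons game is PPAD-hard. This holds with two agents, six states, uniform $\rho$, $\gamma=1/2$, and $\varepsilon$ inverse polynomial in the number of actions.*

Near-maximizers of $\Phi$ are still equilibria, in two standard senses. Part (a) below is the classical argument for dynamic potential games.

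**Lemma 4** *Suppose (1) holds and $\Phi(\sigma)\ge\Phi^*-\varepsilon$.*

*(a) The actions under $\sigma$, viewed as functions of the initial state, past noise and signals, form an open-loop $\varepsilon$-Nash equilibrium.*

*(b) If actions are observed, $\sigma$ is the play of an $\varepsilon$-Nash equilibrium of the Markov game with public signals, against all history-dependent deviations.*

**Proof** Suppose a deviation by agent $i$ produces a joint policy $\sigma'$ under which each $a_{-i,t}$ keeps its law. By (1),

$$J_i(\sigma')-J_i(\sigma)=\Phi(\sigma')-\Phi(\sigma)\le\varepsilon.$$

In (a) the others' actions do not change at all, so this bound applies.

For (b), agents maintain a virtual state $\tilde s_t$ and play the action $\tilde a_t$ that $\sigma$ prescribes on the virtual history. As long as nobody has deviated, $\tilde s_{t+1}=s_{t+1}$. After a deviation, $\tilde s_{t+1}$ is drawn from $P(\cdot|\tilde s_t,\tilde a_t)$ using an independent part of the next public signal. In both cases the conditional law of $\tilde s_{t+1}$ given the past is $P(\cdot|\tilde s_t,\tilde a_t)$. So the virtual process has the law of play under $\sigma$, whatever agent $i$ does, and the bound applies again. ■

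## 3. Policy Gradient Play with Networked Quotas

**Definition 5 (Networked Policy Class)** *A networked policy class maps parameters $\theta=(\theta_1,\dots,\theta_N)$ in a product set to joint policies $\sigma_\theta$. Agent $i$ chooses $\theta_i$ and receives $u_i(\theta)=J_i(\sigma_\theta)$. A function $U$ is an exact potential if $u_i-U$ does not depend on $\theta_i$, for every $i$.*

Call a class *complete* if it has two properties. It realizes the trajectory law of every profile of independent Markov policies. It also lets each agent play any fixed action sequence, regardless of the others' parameters.

**Theorem 6** *Fix the rewards. A complete networked class with an exact potential exists for every $P$ and $\rho$ if and only if the rewards have the form (1).*

The proof is in Section 7. It feeds each policy the quantile of the state under its current distribution, in place of the state itself. That class is infinite-dimensional. For commons games we now build a finite-dimensional class that can be trained from episodes.

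**Assumption 1** *The game is a commons game with $|r|\le1$. There are known features $\phi_i:\mathcal A_i\to\Delta_K$, with values in the probability simplex, and known anchor actions $\bar a_{i,1},\dots,\bar a_{i,K}$ such that $\phi_i(\bar a_{i,k})$ is the $k$th unit vector. Moreover, $c_i=\langle\xi_i,\phi_i\rangle$ for an unknown $\xi_i\in[-1,1]^K$.*

With finite action sets, indicator features cover every $c_i$, after duplicating actions to equalize the sizes. In the lake game we rescale the rewards and take $K=2$, anchors $0$ and $1$, and $\phi_{i,2}(a)=\log(1+\chi a)/\log(1+\chi)$.

Agents parametrize a stationary joint policy $\pi_w(a|s)$, called the *plan*, by $w=(w_1,\dots,w_N)$. The plan may be a product of individual policies or may correlate actions through the seed. All gradients are taken within the affine hull of the feasible set.

**Assumption 2** *Each $w_i$ lies in a closed convex set $W_i$. On $W=\prod_iW_i$, the log-density of the plan is twice continuously differentiable, with $\|\nabla\log\pi_w\|\le B$ and $\|\nabla^2\log\pi_w\|\le B^2$ for some $B\ge1$.*

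Fix $\zeta\in(0,1/K]$ and an integer $\ell\ge2$. Agent $i$ chooses $\theta_i=(w_i,\mu_i)\in\Theta_i=W_i\times\Delta_K^\zeta$, where $\Delta_K^\zeta$ is the part of the simplex with all entries at least $\zeta$. We call $\mu_i$ its *quota*. Let $m_j(w)=\langle d^{\pi_w},\phi_j\rangle\in\Delta_K$ be the feature frequencies of agent $j$ under the plan, and define

$$p=\Big(\sum_{j,k}(m_{jk}/\mu_{jk})^\ell\Big)^{-1/\ell},\qquad y_{jk}=\frac{p\,m_{jk}}{\mu_{jk}},\qquad\beta_j=\frac{\mu_j-p\,m_j}{1-p}. \tag{3}$$

For each $j$ some ratio $m_{jk}/\mu_{jk}$ is at least one, and all the ratios sum to at most $N/\zeta$. Therefore

$$\frac\zeta N\le p\le2^{-1/\ell}\le1-\frac1{2\ell},\qquad\sum_{j,k}y_{jk}^\ell=1. \tag{4}$$

In particular $0\le y_{jk}\le1$, so $\beta_j\in\Delta_K$.

The *quota policy* $\sigma_\theta$ tosses one shared coin at the start of an episode. With probability $p$ the agents follow the plan. Otherwise they use the *fallback*: each agent $j$ independently draws an anchor from $\beta_j$ and repeats it. Thus $p$ is a smooth version of the largest probability that the quotas allow, and the fallback spends what remains of them.

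We need some notation for the gradient. For a reward $q$, let $X^q(w)$ and $Y^q(\beta)$ be its values under the plan and the fallback. The function $Y^q$ is multilinear. Let $g^q_{jk}$ be the fallback value given that agent $j$ draws anchor $k$, so that $Y^q=\langle g_j^q,\beta_j\rangle$ for every $j$. Put

$$\lambda^q=X^q-Y^q-\sum_j\langle g_j^q,m_j-\beta_j\rangle,\qquad\omega_{jk}=\frac{p\,y_{jk}^{\ell-1}}{\mu_{jk}}.$$

**Lemma 7 (Exact Potential and Policy Gradient)** *Under Assumptions 1–2, $U(\theta)=\Phi(\sigma_\theta)$ is an exact potential. With $q=r_i$, the gradient of agent $i$ is*

$$\nabla_{w_i}u_i=p\Big(\nabla_{w_i}X^q-\sum_{j,k}(g^q_{jk}+\lambda^q\omega_{jk})\nabla_{w_i}m_{jk}\Big),\qquad\frac{\partial u_i}{\partial\mu_{ik}}=g^q_{ik}+\lambda^q\omega_{ik}y_{ik}, \tag{5}$$

*where the mean over $k$ is subtracted from the second expression.*

**Proof** The feature frequencies of agent $j$ under $\sigma_\theta$ are $pm_j+(1-p)\beta_j=\mu_j$. Hence $u_i-U=-\sum_{j\ne i}\langle\xi_j,\mu_j\rangle$, which does not depend on $\theta_i$.

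Let a dot denote a directional derivative. From (3),

$$\dot p=\sum_{j,k}\omega_{jk}(y_{jk}\dot\mu_{jk}-p\,\dot m_{jk}),\qquad(1-p)\dot\beta_j=\dot\mu_j-p\,\dot m_j-(m_j-\beta_j)\dot p. \tag{6}$$

For any reward $q$, the value $u^q=pX^q+(1-p)Y^q$ therefore satisfies

$$\dot u^q=p\dot X^q+\sum_j\langle g^q_j,\dot\mu_j-p\,\dot m_j\rangle+\lambda^q\dot p. \tag{7}$$

Substituting for $\dot p$ gives (5). ■

Agents estimate (5) with random horizons. An episode stops at an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$, so that $(s_T,a_T)$ has law $d^\sigma$. For an episode of the plan, let $G=\sum_{t\le T}\nabla\log\pi_w(a_t|s_t)$. The likelihood ratio identity gives

$$X^q=\mathbb E[q(s_T,a_T)],\qquad\nabla X^q=\mathbb E[q(s_T,a_T)\,G]. \tag{8}$$

An agent that knows $w$ and the seed can reconstruct all actions of the plan from the states. It needs no rewards other than its own.

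**Assumption 3** *The communication network is strongly connected.*

**Algorithm 1** Networked Policy Gradient with Quotas

**Input:** any $\theta_0\in\Theta=\prod_i\Theta_i$, step size $\alpha$, batch size $n$. For $t=0,1,\dots$:

1. Agents forward parameters to their neighbors for $N-1$ rounds, so that all know $\theta_t$.
2. They play $n$ episodes of the plan. By averaging (8), agent $i$ estimates $X^{r_i}$, $m$, and their gradients in $w_i$.
3. They compute $\hat p,\hat y,\hat\beta$ from (3), using the common estimate $\hat m$.
4. For each $(j,k)$ they play $n$ episodes in which agent $j$ repeats anchor $k$ and the others draw anchors from $\hat\beta$. Agent $i$ estimates $g^{r_i}_{jk}$ by its average reward at time $T$.
5. Agent $i$ substitutes its estimates in (5), with $\hat Y=\langle\hat g_1,\hat\beta_1\rangle$, and sets $\theta_{i,t+1}=\mathrm{Proj}_{\Theta_i}(\theta_{i,t}+\alpha\hat\nabla_iu_i)$.

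## 4. Convergence of Networked Policy Gradient Play in Commons Games

Write $\hat\nabla=(\hat\nabla_iu_i)_i$ for the vector of estimated selfish gradients.

**Lemma 8 (Smoothness and Accuracy)** *Under Assumptions 1–3 there is $\Lambda\ge1$, given by a universal polynomial in $N,K,B,\ell,1/\zeta,1/(1-\gamma)$, such that $\nabla U$ is $\Lambda$-Lipschitz on $\Theta$ and*

$$\mathbb E\big[\|\hat\nabla-\nabla U(\theta_t)\|^2\,\big|\,\theta_t\big]\le\Lambda^2/n.$$

The proof is in Section 7. A global guarantee requires a sufficiently rich plan, as it does for a single agent.

**Assumption 4** *There are $\Gamma\ge1$ and $\delta\ge0$ such that every $w\in W$ admits a direction $v$ with $\|v\|\le\Gamma$, $w+v/\Gamma\in W$, and*

$$X^f(w)+\langle\nabla X^f(w),v\rangle\ge\Phi^*-\delta,\qquad\tilde m_{jk}:=m_{jk}(w)+\langle\nabla m_{jk}(w),v\rangle\ge\zeta\ \text{ for all }j,k.$$

This assumption concerns only the single-agent control problem with reward $f$. The first inequality is gradient domination with approximation error $\delta$. The second asks that the direction point toward a policy that uses every feature a little. Section 5 verifies both.

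The potential $U$ need not be concave, and improving the plan alone can lower it by violating a quota. The next lemma moves the plan and all quotas together, so that the derivatives of the fallback cancel up to a small error.

**Lemma 9 (Global Ascent Direction)** *Suppose Assumptions 1, 2 and 4 hold. At any $\theta\in\Theta$, let $V$ be the direction with $\dot w=v/p$ and $\dot\mu=\tilde m-\mu$. Then $\|V\|^2\le D^2:=2(N\Gamma/\zeta)^2$, and $\theta+\tau V\in\Theta$ for $0\le\tau\le\zeta/(N\Gamma)$. Moreover,*

$$\langle\nabla U(\theta),V\rangle\ge\Phi^*-\delta-U(\theta)-\frac{3N^2}{\ell\zeta}. \tag{9}$$

**Proof** By (4), $\|V\|^2\le(N\Gamma/\zeta)^2+2N\le D^2$. Each $m_j$ sums to one on $W$, so $\tilde m_j\in\Delta_K^\zeta$. Feasibility follows from convexity, since $\tau\le1$ and $\tau/p\le1/\Gamma$.

Along $V$ we have $p\,\dot m=\tilde m-m$. Using $y_{jk}\mu_{jk}=pm_{jk}$ and (3), we obtain

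$$y_{jk}\dot\mu_{jk}-p\,\dot m_{jk}=(1-p)m_{jk}-(1-y_{jk})\tilde m_{jk},\qquad\dot\mu_j-p\,\dot m_j=(1-p)(m_j-\beta_j).$$

Since $\sum_{j,k}\omega_{jk}m_{jk}=\sum_{j,k}y_{jk}^\ell=1$, equation (6) gives

$$\dot p=1-p-E,\qquad E=\sum_{j,k}\omega_{jk}(1-y_{jk})\tilde m_{jk}.$$

The inequality $y^{\ell-1}(1-y)\le1/\ell$ on $[0,1]$ yields $0\le E\le N/(\ell\zeta)$.

Now substitute in (7) with $q=f$. The sum $(1-p)\sum_j\langle g_j^f,m_j-\beta_j\rangle$ cancels against the same sum inside $(1-p)\lambda^f$, leaving

$$\dot U=\langle\nabla X^f,v\rangle+(1-p)(X^f-Y^f)-\lambda^fE=\langle\nabla X^f,v\rangle+X^f-U-\lambda^fE.$$

It remains to bound $\lambda^f$. For $q=c_j$ we have $X^q=\langle\xi_j,m_j\rangle$, $Y^q=\langle\xi_j,\beta_j\rangle$ and $g^q_j=\xi_j$, while the other vectors $g^q_{j'}$ have equal entries. So $\lambda^{c_j}=0$. By linearity, $|\lambda^f|=|\lambda^r|\le2+2N\le3N$. Assumption 4 now gives (9). ■

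**Theorem 10** *Suppose Assumptions 1–4 hold, and let $\varepsilon\in(0,1]$. Choose*

$$\ell=\Big\lceil\frac{12N^2}{\zeta\varepsilon}\Big\rceil,\qquad\alpha=\frac1{2\Lambda},\qquad\tau=\frac{\varepsilon}{6\Lambda D^2},\qquad n=\Big\lceil\frac{4\Lambda}{\tau\varepsilon}\Big\rceil.$$

*For every initialization and every $t\ge\tau^{-1}\log(8(N+1)/\varepsilon)$, the gap $\varepsilon_t=\Phi^*-U(\theta_t)\ge0$ of Algorithm 1 satisfies*

$$\mathbb E[\varepsilon_t]\le\delta+\varepsilon.$$

*The parameters $\theta_t$ form an $\varepsilon_t$-Nash equilibrium against all deviations in $\Theta_i$, and $\sigma_{\theta_t}$ is an $\varepsilon_t$-Nash equilibrium of the original game in both senses of Lemma 4. The number of episodes needed is polynomial in $N,K,B,\Gamma,1/\zeta,1/(1-\gamma),1/\varepsilon$, with no other dependence on the state space, action spaces or parameter dimension.*

**Proof** Put $e=\hat\nabla-\nabla U(\theta_t)$ and $x=\theta_{t+1}-\theta_t$. Smoothness and Young's inequality give

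$$U(\theta_{t+1})-U(\theta_t)\ge\langle\hat\nabla,x\rangle-\Lambda\|x\|^2-\frac{\|e\|^2}{2\Lambda}.$$

Because $\Theta$ is a product, the individual projections together maximize $\langle\hat\nabla,x\rangle-\Lambda\|x\|^2$ over all feasible steps $x$. The step $\tau V$ of Lemma 9 is feasible, as $\tau\le\zeta/(N\Gamma)$. Comparing with it and using Young's inequality again,

$$U(\theta_{t+1})-U(\theta_t)\ge\tau\langle\nabla U(\theta_t),V\rangle-\frac32\Lambda\tau^2D^2-\frac{\|e\|^2}{\Lambda}.$$

By (9), the inner product is at least $\varepsilon_t-\delta-\varepsilon/4$. The second term equals $\tau\varepsilon/4$. By Lemma 8, the third has expectation at most $\Lambda/n\le\tau\varepsilon/4$. Hence

$$\mathbb E[\varepsilon_{t+1}]\le(1-\tau)\,\mathbb E[\varepsilon_t]+\tau\Big(\delta+\frac{3\varepsilon}4\Big).$$

Since $\varepsilon_0\le2(N+1)$, iterating proves the bound.

By Lemma 7, a deviation from $\theta_t$ to $\theta'=(\theta_i',\theta_{-i,t})$ gains $U(\theta')-U(\theta_t)\le\varepsilon_t$. Lemma 4 gives the claims about the original game. Each iteration uses $(1+NK)n$ episodes of expected length $1/(1-\gamma)$. ■

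## 5. Examples

### 5.1. Finite Games and the Lake Game

Fix $\eta\in(0,1)$, a finite set $\hat{\mathcal A}$ of joint actions, and a finite partition of $\mathcal S$ into cells. Let $w_i(\cdot|C)$ be a distribution on $\hat{\mathcal A}$ for each cell $C$. The plan averages these proposals,

$$\pi_w(a|s)=\frac\eta{|\hat{\mathcal A}|}+\frac{1-\eta}N\sum_iw_i(a|C),\qquad s\in C. \tag{10}$$

**Lemma 11** *Suppose Assumption 1 and the following two conditions hold.*

*(i) The set $\hat{\mathcal A}$ contains $(\bar a_{1,k},\dots,\bar a_{N,k})$ for every $k$. For each $(s,a)$, some $\hat a\in\hat{\mathcal A}$ satisfies $f(s,\hat a)\ge f(s,a)-\eta$ and $\|P(\cdot|s,\hat a)-P(\cdot|s,a)\|_1\le\eta$.*

*(ii) Every cell has $\rho(C)\ge\rho_{\min}>0$. For $a\in\hat{\mathcal A}$, the reward $r(\cdot,a)$ and the kernel $P(\cdot|\cdot,a)$, the latter in $\|\cdot\|_1$, vary by at most $h=(1-\gamma)\eta/(8|\hat{\mathcal A}|)$ within each cell.*

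*Then (10) satisfies Assumptions 2 and 4 with*

$$B=\frac{|\hat{\mathcal A}|}\eta,\qquad\zeta=\frac\eta{2|\hat{\mathcal A}|},\qquad\Gamma=\frac{\sqrt{2N}}{(1-\gamma)\rho_{\min}},\qquad\delta=\frac{4(N+1)\eta}{1-\gamma}.$$

The proof is in Section 7.

**Corollary 12** *From every initialization, Algorithm 1 attains $\mathbb E[\varepsilon_t]\le2\varepsilon$ in the following games.*

*(a) Every finite commons game with $|r|,|c_i|\le1$ and $\rho\ge\rho_{\min}>0$. The number of episodes is polynomial in $N$, $\prod_i|\mathcal A_i|$, $1/\rho_{\min}$, $1/(1-\gamma)$ and $1/\varepsilon$.*

*(b) The lake game (2) with uniform $\rho$ and noise uniform on $[0,\nu]$, where $0<\nu\le1$. For fixed $b$ and $\chi$, the number of episodes is polynomial in $N$, $1/\nu$, $1/(1-\gamma)$ and $1/\varepsilon$.*

**Proof** Choose $\eta$ so that $\delta\le\varepsilon$. For (a), use singleton cells, and let $\hat{\mathcal A}$ consist of the original joint actions and the $K$ anchor profiles.

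For (b), first rescale the rewards and $\varepsilon$ by a factor polynomial in $N$, so that Assumption 1 holds. Let $\hat{\mathcal A}$ consist of the profiles $(x,\dots,x)$, with $x$ in a grid of $[0,1]$ that contains both endpoints and has mesh at most $\nu\eta/(2N)$. Given $a$, round its mean up to the grid. The potential reward does not decrease, because the logarithm is concave and increasing. A shift by $x$ changes the noise law by at most $2x/\nu$ in $\|\cdot\|_1$, so (i) holds. The drift and the reward are Lipschitz in $s$, so equal intervals of inverse polynomial length satisfy (ii). ■

After rescaling, part (a) covers the hard instances of Proposition 3. Part (b) needs no concavity of the control problem, and its cost is polynomial in the number of agents.

### 5.2. Linear Quadratic Games

In linear quadratic games, the quantile transform of Theorem 6 can be replaced by whitening, and no fallback or shared seed is needed. Consider the finite-horizon system

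$$s_{t+1}=\mathsf As_t+\mathsf Ba_t+z_t,\qquad t<H,$$

with independent centered noise. Suppose $s_0$ and $z_t$ have positive definite second moments. Agent $i$ minimizes

$$\mathbb E\Big[\sum_{t\le H}s_t^\top\mathsf Qs_t+\sum_{t<H}a_t^\top\mathsf Ra_t\Big]+\mathbb E\sum_{t<H}a_{-i,t}^\top\mathsf H_ia_{-i,t},\qquad\mathsf Q\succeq0,\ \mathsf R\succ0.$$

Call the first term $\mathcal C$. These games include common state costs with private control costs, which generally have no potential under independent state feedback (Hosseinirad et al. (2023)). Define networked policies recursively in $t$ by

$$a_{i,t}=\theta_{i,t}\Sigma_t^{-1/2}s_t,\qquad\Sigma_t=\mathbb E[s_ts_t^\top].$$

**Theorem 13** *This class parametrizes all linear state feedback policies, and $\mathcal C$ is an exact potential. From every initialization, exact gradient play with a sufficiently small constant step size drives $\mathcal C$ to its global minimum at a geometric rate. The minimizer is a Nash equilibrium in parameters and in open-loop strategies.*

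**Proof** We have $\mathbb E[a_{j,t}a_{k,t}^\top]=\theta_{j,t}\theta_{k,t}^\top$. So the second term in the cost of agent $i$ does not depend on $\theta_i$, and gradient play is gradient descent on $\mathcal C$. Also $\mathcal C\ge\lambda_{\min}(\mathsf R)\|\theta\|^2$, so sublevel sets are compact.

The matrices $\Sigma_t$ are uniformly positive definite. The map from $\theta$ to the gains $\mathsf K_t=\theta_t\Sigma_t^{-1/2}$ is therefore smooth, and it has the smooth inverse $\theta_t=\mathsf K_t\Sigma_t(\mathsf K)^{1/2}$.

Let $\mathsf P_t$ be the cost-to-go matrices of $\mathsf K$, and put $\mathsf E_t=(\mathsf R+\mathsf B^\top\mathsf P_{t+1}\mathsf B)\mathsf K_t+\mathsf B^\top\mathsf P_{t+1}\mathsf A$. The regulator identities of Fazel et al. (2018) and Hambly et al. (2021) state that

$$\nabla_{\mathsf K_t}\mathcal C=2\mathsf E_t\Sigma_t,\qquad\mathcal C-\mathcal C^*\le\sum_t\operatorname{tr}(\Sigma_t^*\mathsf E_t^\top\mathsf R^{-1}\mathsf E_t),$$

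where stars refer to the optimal gains. Thus $\mathcal C-\mathcal C^*$ is at most a constant times $\|\nabla_{\mathsf K}\mathcal C\|^2$. On the initial sublevel set the Jacobian of $\mathsf K\mapsto\theta$ is bounded, so $\mathcal C-\mathcal C^*\le\kappa\|\nabla_\theta\mathcal C\|^2$ there, for some $\kappa$.

The gradient and Hessian are bounded on a neighborhood of this set. A sufficiently small step $\alpha$ therefore lowers $\mathcal C$ by at least $\frac\alpha2\|\nabla_\theta\mathcal C\|^2$, which contracts the gap by the factor $1-\alpha/(2\kappa)$. The optimal linear feedback is optimal among all nonanticipative controls, so the argument of Lemma 4(a) gives the open-loop claim. ■

## 6. Conclusion

Dependence on other agents' parameters can turn a game whose stationary equilibria are PPAD-hard into an exact potential game that selfish gradient play solves globally. The resulting equilibria need not be Markov perfect, as Proposition 3 leads one to expect. Our polynomial bounds have high degree, and we have not optimized them. Global convergence for all rewards of the form (1) with three or more agents remains open beyond the commons and linear quadratic cases.

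## 7. Appendix

### 7.1. Proof of Proposition 3

Finding a $1/M$-approximate Nash equilibrium of an $M\times M$ bimatrix game with payoffs $G_1,G_2\in[0,1]$ is PPAD-hard (Chen et al. (2009)). Given such a game, let $\mathcal A_i=\{0,1,\dots,M\}$ and $c_i(a_i)=-\mathbf 1\{a_i=0\}$. We refer to action $0$ as paying.

The states are a start state, four states $z\in\{0,1\}^2$, and an absorbing state. From the start state the game moves to a state $z$ with independent coordinates and $\mathbb P(z_i=1)=1-G_i(a)$, where action $0$ is treated as action $1$. From $z$ it moves to the absorbing state. The common reward is $-2\sum_i\mathbf 1\{z_i=1,\,a_i\ne0\}$ at $z$, and zero elsewhere.

Consider a stationary $\varepsilon$-equilibrium. At $z$, agent $i$ should pay exactly when $z_i=1$. A mistake costs it $1$ and does not affect transitions. Every state has occupancy at least $1/12$, so each mistake probability is at most $12\varepsilon$. The other agent's mistake costs agent $i$ at most $2$. Its expected reward at $z$ therefore lies in $[-z_i-36\varepsilon,\,-z_i]$.

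Let $x$ be the mixed profile at the start state, with action $0$ merged into action $1$. Switching there to an action $k\ge1$ gains at least

$$\tfrac1{24}\big(G_i(k,x_{-i})-G_i(x)-36\varepsilon\big).$$

So $x$ is a $60\varepsilon$-equilibrium of the bimatrix game. Taking $\varepsilon=1/(60M)$ completes the reduction. ■

### 7.2. Proof of Theorem 6

Suppose (1) holds, and identify $\mathcal S$ with a Borel subset of $\mathbb R$. Let $\theta_i=(\theta_{i,t})_{t\ge0}$ be a sequence of kernels from $[0,1]$ to $\mathcal A_i$. We define play recursively. Given the distribution function $F_t$ of $s_t$ and a fresh shared uniform variable $Z_t$, set

$$x_t=F_t(s_t-)+Z_t\big(F_t(s_t)-F_t(s_t-)\big).$$

Agents then independently draw $a_{i,t}\sim\theta_{i,t}(\cdot|x_t)$.

The variable $x_t$ is uniform, and $s_t=F_t^{-1}(x_t)$ almost surely (Rüschendorf (2009)). So $a_{-i,t}$ has law $\int_0^1\bigotimes_{j\ne i}\theta_{j,t}(\cdot|x)\,dx$, which does not depend on $\theta_i$. By (1), $\Phi(\sigma_\theta)$ is an exact potential. Constant kernels give fixed action sequences. A Markov profile $\pi$ with state distributions $F_t$ is realized by $\theta_{i,t}(\cdot|x)=\pi_{i,t}(\cdot|F_t^{-1}(x))$, by induction on $t$. The class is therefore complete.

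Conversely, completeness implies that the game in fixed action sequences has a potential for every $P$ and $\rho$. Take the state to be constantly $s$, and vary only the first actions. This shows that each stage game has a potential, so

$$r_i(s,a)=\psi_s(a)+h_{i,s}(a_{-i}).$$

Now fix states $s,s'$, a profile $a$, agents $i\ne j$, and actions $a_i'\ne a_i$ and $a_j'\ne a_j$. Start at $s$. Let the next state be $s'$ when $i$ and $j$ play $(a_i',a_j')$, and $s$ otherwise. Let all agents play $a$ forever, except that $i$ and $j$ may use $a_i'$ and $a_j'$ at time $0$.

The mixed difference of $J_i-J_j$ vanishes. Its time-0 term is zero because the stage game has a potential, and its terms after time 1 are zero by construction. The time-1 term gives $(r_i-r_j)(s',a)=(r_i-r_j)(s,a)$. Thus reward differences do not depend on the state. Fixing any state $s^\circ$, we obtain (1) with $h_i=h_{i,s^\circ}$ and $f=r_1-h_1$. ■

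### 7.3. Proof of Lemma 8

Call a function *tame* if its norm and Lipschitz constant are bounded by a universal polynomial in the quantities listed in the lemma. Sums of polynomially many tame functions are tame, as are products and compositions of boundedly many.

The scores are martingale differences and $T$ is independent of them, so $\mathbb E\|G\|^2\le B^2/(1-\gamma)$. Differentiating (8) gives $\nabla^2X^q=\mathbb E[q\,(GG^\top+\nabla G)]$. Hence

$$\|\nabla X^q\|\le\frac{\|q\|_\infty B}{1-\gamma},\qquad\|\nabla^2X^q\|\le\frac{2\|q\|_\infty B^2}{1-\gamma}.$$

So $X^{r_i}$, $m$ and their gradients are tame functions of $w$.

Next regard $(m,\mu,X,g)$ as free variables in the convex set

$$\mathcal D=\Delta_K^N\times(\Delta_K^\zeta)^N\times[-2,2]^{1+NK},$$

with $Y=\langle g_1,\beta_1\rangle$. The bounds (4) hold throughout $\mathcal D$. By (6), the partial derivatives of $p$ are at most $1/\zeta$ in absolute value. The denominators $\mu_{jk}$ and $1-p$ are at least $\zeta$ and $1/(2\ell)$, and $y\mapsto y^{\ell-1}$ is $\ell$-Lipschitz on $[0,1]$. Thus $p,y,\beta,\omega,\lambda$, and all coefficients in (5), are tame on $\mathcal D$.

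The true $g^{r_i}_{jk}$ is an expectation of a function bounded by $2$ under a product of the distributions $\beta_{j'}$. It is therefore $2$-Lipschitz in $\|\beta\|_1$. It follows that (5) is tame in $\theta$. By Lemma 7, these expressions are the blocks of $\nabla U$, which proves smoothness.

For accuracy, note that $(\hat m,\mu,\hat X,\hat g)$ always lies in $\mathcal D$. Each coordinate of $\hat m$ and $\hat X$ has mean square error at most $4/n$. Given $\hat m$, each $\hat g_{jk}$ has mean $g_{jk}(\hat\beta)$ and variance at most $4/n$. By tameness, each estimated coefficient in (5) is polynomially bounded and has mean square error at most a polynomial divided by $n$.

The estimates of $\nabla X^{r_i}$ and $\nabla m_{jk}$ have mean square error at most $4B^2/((1-\gamma)n)$. Each product in (5) of a coefficient $c$ and a gradient $x$ satisfies

$$\|\hat c\hat x-cx\|\le|\hat c|\,\|\hat x-x\|+|\hat c-c|\,\|x\|.$$

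Summing over the polynomially many terms proves the claim. ■

### 7.4. Proof of Lemma 11

The plan is affine in $w$, bounded below by $\eta/|\hat{\mathcal A}|$, and has gradient norm at most one. This gives Assumption 2.

Let $x^*$ be an optimal stationary policy for the reward $f$ with actions restricted to $\hat{\mathcal A}$, and let $\hat V$ be its unnormalized value function. Since $|\hat V|\le(N+1)/(1-\gamma)$, condition (i) and the Bellman equation give

$$f(s,a)+\gamma(P\hat V)(s,a)\le\hat V(s)+\frac{(N+1)\eta}{1-\gamma}\quad\text{for all }(s,a).$$

Integrating against any occupancy measure shows that $\Phi^*\le\Phi(x^*)+(N+1)\eta/(1-\gamma)$.

Put $\pi^*=\eta/|\hat{\mathcal A}|+(1-\eta)x^*$, and let $d^*$ and $d_w$ be the state occupancies of $\pi^*$ and $\pi_w$. For a reward $q$, let $Q$ be its unnormalized action value under $\pi_w$. The performance difference identity (Kakade and Langford (2002)) reads

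$$\langle d^{\pi^*},q\rangle-X^q(w)=\int d^*(ds)\sum_a\big(\pi^*(a|s)-\pi_w(a|s)\big)Q(s,a). \tag{11}$$

The same identity with $x^*$ in place of $\pi_w$ gives $\Phi(\pi^*)\ge\Phi(x^*)-2(N+1)\eta/(1-\gamma)$. Therefore

$$\Phi(\pi^*)\ge\Phi^*-\frac{3(N+1)\eta}{1-\gamma}. \tag{12}$$

Let $\bar x(\cdot|C)$ and $\bar\pi(\cdot|C)$ be the averages of $x^*$ and $\pi^*$ over $C$ under $d^*$. Define

$$v_i(\cdot|C)=\frac{d^*(C)}{d_w(C)}\big(\bar x(\cdot|C)-w_i(\cdot|C)\big).$$

Since $d_w(C)\ge(1-\gamma)\rho_{\min}$, we have $\|v\|\le\Gamma$ and $w+v/\Gamma\in W$. The policy gradient theorem (Sutton et al. (1999)) gives

$$\langle\nabla X^q,v\rangle=\sum_C\frac{d^*(C)}{d_w(C)}\int_Cd_w(ds)\sum_a\big(\bar\pi(a|C)-\pi_w(a|s)\big)Q(s,a). \tag{13}$$

Suppose $|q|\le1$ and $q(\cdot,a)$ varies by at most $h$ within each cell. By (ii), $Q(\cdot,a)$ then varies by at most $h/(1-\gamma)$ within each cell. Replacing $Q$ by its value at one fixed point of each cell makes (11) and (13) equal, and changes each by at most $2h/(1-\gamma)$. Hence

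$$\big|X^q(w)+\langle\nabla X^q,v\rangle-\langle d^{\pi^*},q\rangle\big|\le\frac{4h}{1-\gamma}=\zeta.$$

For $q=\phi_{j,k}$, the anchor profiles ensure $\langle d^{\pi^*},q\rangle\ge\eta/|\hat{\mathcal A}|=2\zeta$, so $\tilde m_{jk}\ge\zeta$. For $q=f/(N+1)$, combining the last display with (12) and $\zeta\le\eta$ gives the first inequality of Assumption 4. ■

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98), 2021.

S. Aydın and C. Eksin. Policy gradient play with networked agents in Markov potential games. In *Learning for Dynamics and Control*, 2023.

X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

W. D. Dechert and S. I. O'Donnell. The stochastic lake game: A numerical solution. *Journal of Economic Dynamics and Control*, 30(9–10), 2006.

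D. Ding, C.-Y. Wei, K. Zhang, and M. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. In *ICML*, 2022.

I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. *arXiv:2401.00108*, 2023.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In *ICML*, 2018.

D. González-Sánchez and O. Hernández-Lerma. *Discrete-Time Stochastic Control and Dynamic Potential Games*. Springer, 2013.

X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu. Markov α-potential games. *arXiv:2305.12553*, 2023.

X. Guo and Y. Zhang. Towards an analytical framework for dynamic potential games. *arXiv:2310.02259*, 2023.

B. Hambly, R. Xu, and H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. *SIAM Journal on Control and Optimization*, 59(5), 2021.

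S. Hosseinirad, G. Salizzoni, A. A. Porzani, and M. Kamgarpour. On linear quadratic potential games. *arXiv:2305.13476*, 2023.

M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 75(1), 2007.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *arXiv:2106.01969*, 2021.

S. V. Macua, J. Zazo, and S. Zazo. Learning parametric closed-loop policies for Markov potential games. *arXiv:1802.00899*, 2018.

D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 14(1), 1996.

J. Nash. Two-person cooperative games. *Econometrica*, 21(1), 1953.

L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139(11), 2009.

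R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *NeurIPS*, 1999.

M. Tennenholtz. Program equilibrium. *Games and Economic Behavior*, 49(2), 2004.

A. Todorov, J. ten Napel, and A. Müller. Parametric open source games. *arXiv:2606.27068*, 2026.

R. Zhang, Z. Ren, and N. Li. Gradient play in stochastic games: Stationary points, convergence, and sample complexity. *arXiv:2106.00198*, 2021.

S. Zhu, B. Wang, S. Ganapathi Subramanian, and P. Poupart. Learning to negotiate via voluntary commitment. In *AISTATS*, 2025.
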